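\documentclass[10pt,a4paper]{article}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumerate}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\calH}{\mathcal{H}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\ctb}{\mathrm{ctb}}
\newcommand{\pal}{\mathrm{pal}}
\newcommand{\nf}{{\downarrow}}

\begin{document}

\title{Unrefined Resolution Never Terminates on an\\ Equality-Free Axiom of Infinity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A first-order clause set can be shown satisfiable by saturating it under
resolution or by generating a finite model, and the two approaches are
regarded as complementary. This paper shows that, for clauses without
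equality, the second approach succeeds in principle whenever unrefined
resolution does. If resolution with tautology deletion and subsumption, but
with no restriction on its inferences, terminates without deriving the empty
clause, then the input has a finite model. Nothing is assumed about the form
of the clauses or the arities of the symbols. Termination is not even needed:
it suffices that the saturated set has bounded term depth. The model is
obtained by a blocking rule that depends only on the signature and the depth
bound. Bottom-up model generation therefore decides all equality-free clause
sets with a depth-bounded saturation, the Bernays-Sch\"onfinkel class being
the case of depth zero. The finite model theorem persists when inferences are
restricted by a precedence on predicate symbols. It fails for orderings with
the subterm property, for selection and for hyperresolution. For a fixed
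signature the size of the models is at most quadruply exponential in the depth
bound, and triply exponential size can be necessary.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Automated reasoning has two main ways of establishing that a clause set is
satisfiable. A resolution prover derives consequences until nothing new
appears, and the saturated set then describes a Herbrand model, which is
usually infinite. A model generator tries to build a finite model. In
bottom-up model generation (BUMG) this is achieved by \emph{blocking}, that is,
by merging ground terms. \citet{BS16} developed blocking for full first-order
logic and compared it experimentally with ordered resolution. Each approach
solved satisfiable problems that the other did not, and they describe the
fragments decided by the two as complementary.

Experiments cannot tell whether a model generator merely ran out of time or
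had nothing to find. The latter happens on an \emph{axiom of infinity}, a
satisfiable clause set without finite models. Refinements of resolution are
known to terminate on some axioms of infinity~\citep{CLP04}. We ask whether
this ability belongs to resolution itself. One might expect so, because
unification treats function symbols as injective, with disjoint ranges and
without cycles, and no finite domain supports all of this.

The main contribution of the paper is that, without equality, it does not.
\begin{quote}
\emph{Let $N$ be a set of equality-free clauses over a finite signature that is
closed under resolution, up to tautologies and subsumption, and does not
contain the empty clause. If the terms in $N$ have bounded depth, then $N$ has
a finite model.}
\end{quote}
In particular this holds when $N$ is finite. The usual way of obtaining a
decision procedure from resolution is to bound both the depth and the length
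of derived clauses~\citep{Joyner76,FLHT01}. For unrefined resolution the depth
bound alone turns out to give decidability, even when resolution itself runs
forever.

The second contribution is a blocking transformation that finds these models.
It colours the ground terms and merges two terms when they agree, colours
included, down to a fixed level. The level depends only on the signature and
the depth bound. No merge is ever retracted, and every BUMG derivation is
finite. This extends the decidability result of \citet{BS16} for the
Bernays-Sch\"onfinkel class from depth zero to all depths. The models can also
be kept close to Herbrand semantics, another aim of that paper. In the Horn
case they can be chosen to agree with the least Herbrand model on any finite
set of conjunctive queries.

We also examine which refinements the theorem tolerates. A precedence on
predicate symbols is harmless. Orderings with the subterm property, selection
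and hyperresolution are not, so the theorem does not apply to the default
configuration of a typical prover.

Earlier work on extracting models from saturated sets either represents
infinite Herbrand models~\citep{Peltier03,JRS26} or obtains finite models for
particular classes of clauses~\citep{FL96,CLP04}. \citet{TVW19} show that
several model representation formalisms cannot describe models of axioms of
infinity, provided that atoms have no repeated variables. The method of
folding the Herbrand universe onto a finite set is classical for specific
decidable classes~\citep{AG74,DG79}. The closest result we know is due to
\citet{BM17}; see also \citet{BHS14}. They construct finite structures in which
given terms can take the same value only if they are unifiable, which yields
our theorem for unit clauses. For longer clauses there is a further obstacle.
When two unifiable terms take the same value in a finite structure, the
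assignment need not factor through their most general unifier. Ground
inferences over such a structure therefore do not lift to inferences in $N$.
The conjecture of \citet{GM13} that rewritable existential rules are finitely
controllable is similar in spirit, but concerns function-free rules and
backward chaining only.

Several ingredients of the proof are borrowed. Blocking by comparing trees of
fixed depth goes back to \citet{LR98}, and it is combined with colourings by
\citet{GM13} and \citet{GIM18}. Essentially the coloured trees used here
appear in \citet[Lemma~2.4]{Lockhart26}, who traces them to L\'echine and
Seiller and uses them to build digraphs without short cycles. Filling in a
model region by region is familiar from symbolic
dynamics~\citep{Briceno18,BMP18}. To our knowledge, the new step is a family of
blocking maps, one for each small set of colours, that makes such a
construction work for terms and clauses of arbitrary shape.

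Section~\ref{sec:definitions} fixes notation and Section~\ref{sec:saturated}
isolates the property of saturated sets that we use.
Section~\ref{sec:blocking} introduces coloured tree blocking, and
Section~\ref{sec:soundness} proves the main theorem. Decidability is treated
in Section~\ref{sec:decidability}, closeness to Herbrand semantics in
Section~\ref{sec:herbrand}, and the limits of the theorem in
Section~\ref{sec:limits}.

\section{Basic Definitions}
\label{sec:definitions}

Throughout, $\Sigma$ is a finite signature with function symbols $\Sigma_f$,
among them at least one constant, and predicate symbols $\Sigma_P$. The set of
ground terms is $\calT$. Clauses are equality-free unless we say otherwise.

A \emph{clause} is a finite set of literals. It is written
$\calH \gets \calB$, where the head~$\calH$ is the disjunction of the atoms
occurring positively and the body~$\calB$ is the conjunction of those
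occurring negatively. A clause is \emph{definite} if it has one head atom,
\emph{negative} if it has none, and \emph{Horn} in either case. A
\emph{tautology} is a clause containing a literal $L$ and its complement
$\overline{L}$. A clause $C$ \emph{subsumes} $D$ if $C\theta \subseteq D$ for
some substitution $\theta$. Input clause sets $M$ are finite, whereas clause
sets named $N$ may be infinite.

A term occurs in itself at \emph{level} $0$, its arguments occur at level $1$,
and so on. In an atom the arguments are at level $0$. The \emph{depth} of a
term, literal or clause is the largest level at which a term occurs in it, or
$0$ if there is none. Thus $P(x,c)$ has depth $0$ and $P(x,f(c))$ has
depth~$1$.

A set $\Gamma$ of ground literals is \emph{consistent} if it contains no
complementary pair. It \emph{decides} an atom $A$ if it contains $A$ or
$\lnot A$, and it \emph{falsifies} a ground clause $C$ if
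$\overline{L} \in \Gamma$ for all $L \in C$. We identify a Herbrand
interpretation with the set of ground literals true in it.

A \emph{congruence} is an equivalence relation $\sim$ on $\calT$ that is
compatible with the function symbols. It extends argumentwise to ground
literals with the same sign and predicate symbol. A set of ground literals is
\emph{$\sim$-invariant} if it is a union of classes. A $\sim$-invariant
Herbrand interpretation induces an interpretation with domain $\calT/{\sim}$
that satisfies the same clauses. To obtain a finite model it is therefore
enough to find a Herbrand model that is invariant under a congruence with
finitely many classes.

\section{Saturated Clause Sets}
\label{sec:saturated}

Let $\Pi \subseteq \Sigma_P$. Atoms and literals whose predicate symbol is in
$\Pi$ are called \emph{$\Pi$-atoms} and \emph{$\Pi$-literals}. A clause set
$N$ is \emph{$\Pi$-saturated} if the following holds. Whenever $C$ and $D$ are
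instances of clauses in $N$ and $A$ is a $\Pi$-atom with $A \in C$ and
$\lnot A \in D$, the clause
\[
  (C \setminus \{A\}) \cup (D \setminus \{\lnot A\})
\]
is a tautology or is subsumed by a clause in $N$. When $\Pi = \Sigma_P$ we
simply say that $N$ is \emph{saturated}.

By the lifting lemma of \citet{Robinson65}, $N$ is saturated exactly if every
resolvent of two of its clauses is a tautology or is subsumed by a clause in
$N$. Here resolvents include factoring, as in Robinson's definition. By
\emph{unrefined resolution} we mean any procedure that adds resolvents, may
delete tautologies and subsumed clauses, and stops only when the current set
is saturated.

We say that $M$ has \emph{saturation depth at most $d$} if it is logically
equivalent to a saturated set of $\Sigma$-clauses of depth at most $d$. It is
\emph{depth-bounded} if this holds for some $d$. There are three typical
situations.
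\begin{enumerate}[(a)]
\item Unrefined resolution terminates on $M$. This happens, for instance, for
sets of unit clauses and for Horn sets without recursion.
\item Resolution need not terminate, but the depth of resolvents is bounded.
For Bernays-Sch\"onfinkel clauses the bound is $0$. More generally, suppose
that within each clause all occurrences of a variable are at the same level.
Each unification step then binds a variable to a term occurring at the level
of that variable. Hence resolvents have the same property and are no deeper
than the deeper premise.
\item Every non-tautological clause implied by $M$ is subsumed by an implied
clause of depth at most $d$. Then the implied clauses of depth at most $d$
form a saturated set equivalent to $M$.
\end{enumerate}

Saturation is used only through the following standard observation. Given $N$
and $\Pi$, call a set of ground literals \emph{admissible} if it is
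consistent, decides every ground atom that is not a $\Pi$-atom, and falsifies
no ground instance of a clause in $N$.

\begin{lemma}[Extension]
\label{lem:extension}
If $N$ is $\Pi$-saturated, then every admissible set is contained in a
Herbrand model of $N$.
\end{lemma}
\begin{proof}
Let $\Gamma$ be admissible and let $A$ be a ground atom that it does not
decide. Then $A$ is a $\Pi$-atom. Suppose that $\Gamma \cup \{\lnot A\}$
falsifies a ground instance $C$ and that $\Gamma \cup \{A\}$ falsifies a ground
instance $D$. As $\Gamma$ falsifies neither, $A \in C$ and $\lnot A \in D$,
and $\Gamma$ falsifies $(C \setminus \{A\}) \cup (D \setminus \{\lnot A\})$.
This clause is not a tautology, because $\Gamma$ is consistent. So it includes
a ground instance of a clause in $N$, which contradicts admissibility.

Hence $A$ or $\lnot A$ can be added to $\Gamma$ without losing admissibility.
Do this for all ground atoms in turn. Since clauses are finite, the limit
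falsifies no ground instance.
\end{proof}

\section{Coloured Tree Blocking}
\label{sec:blocking}

Fix a depth bound $d$ and a number $a \geq 2$ that bounds the arities of all
symbols in $\Sigma$. Put
\[
  q = a^{d+1}, \qquad m = \binom{a^{q+1}}{q}, \qquad \ell = q(m+1).
\]
Fix also a finite interpretation $J$, with domain $|J|$, of the function
symbols and of the predicate symbols outside $\Pi$. In the main case
$\Pi = \Sigma_P$ we take $J$ to have one element, and it can be ignored.

\subsection{Colours and Congruences}

The \emph{colour} $\chi(t)$ of a ground term $t$ is defined recursively. It is
the least positive integer that is not the colour of a term occurring in $t$
at one of the levels $1,\ldots,q$. There are at most
$a + \cdots + a^q < a^{q+1}$ such occurrences, so all colours lie in
$\{1,\ldots,a^{q+1}\}$. The definition has the following immediate
consequence.

\begin{lemma}
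\label{lem:rainbow}
Let $t_0,\ldots,t_q$ be ground terms such that each $t_{i+1}$ is an argument
of~$t_i$. Then their colours are pairwise distinct.
\end{lemma}

The \emph{label} of a ground term consists of its top symbol, its colour and
its value in $J$. Let $\sim_0$ relate all ground terms, and let
$s \sim_{j+1} t$ if $s$ and $t$ have the same label and their corresponding
arguments are related by $\sim_j$. Thus $\sim_j$ compares the labels at all
levels less than $j$, and $\sim_{j+1}$ refines $\sim_j$.

\begin{lemma}
\label{lem:congruence}
For $j \geq q$ the relation $\sim_j$ is a congruence. It has at most
$(\lambda+1)^{a^j}$ classes, where $\lambda$ is the number of labels. A term
of depth less than $j$ is the only member of its class.
\end{lemma}
\begin{proof}
Let $s = f(s_1,\ldots,s_n)$ and $t = f(t_1,\ldots,t_n)$ with $s_i \sim_j t_i$
for all $i$. As $j \geq q$, the same colours occur at the levels $1,\ldots,q$
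of $s$ and $t$, so $\chi(s) = \chi(t)$. The arguments have the same values in
$J$, and hence so do $s$ and $t$. Therefore $s \sim_{j+1} t$, and in
particular $s \sim_j t$.

The full $a$-ary tree has fewer than $a^j$ positions at levels less than $j$.
A class is determined by saying, for each of these, which label it carries or
that it is absent. For a term of depth less than $j$ this information
determines the term.
\end{proof}

\emph{Coloured tree blocking} merges the terms related by $\sim_\ell$. To see
what has to be proved, consider the following saturated set over a constant
$c$ and a unary function symbol $f$.
\begin{align*}
  P(x,x) &\gets \top & Q(f(x),y) &\gets P(x,y) & \bot &\gets P(x,f(x))\\
  Q(f(x),x) &\gets \top & P(x,y) &\gets Q(f(x),y) & \bot &\gets Q(f(x),f(x))
\end{align*}
Without colours, $f^j(c)$ and $f^{j+1}(c)$ would be merged, and the first and
third clauses would conflict. Colours prevent this. Even so, the image of the
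least Herbrand model in $\calT/{\sim_j}$ is not a model. On the classes $f$ is
not surjective, so there are classes $u \neq v$ with $f(u) = f(v)$. Then
$Q(f(u),v)$ is true in the image and $P(u,v)$ is false. Repairing such a
defect makes a predicate less discriminating, which in general causes further
defects. We therefore do not fold one Herbrand model. We use a sequence of
Herbrand models and take only some truth values from each.

\subsection{Blocking Maps}

The \emph{palette} $\pal(L)$ of a ground atom or literal $L$ is the set of
colours of the terms occurring in it at levels less than $d$. It has at most
$a + \cdots + a^d \leq q$ elements.

Let $K$ be a set of $q$ colours and let $j \geq q$. Choose one term from each
class of $\sim_j$, and write $\rho(t)$ for the term chosen from the class of
$t$. The \emph{blocking map} $\beta \colon \calT \to \calT$ for $K$ and $j$ is
defined, for $t = f(t_1,\ldots,t_n)$ with $n \geq 0$, by
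\[
  \beta(t) =
  \begin{cases}
    f(\beta(t_1),\ldots,\beta(t_n)) & \text{if $\chi(t) \in K$,}\\
    \rho(t) & \text{otherwise.}
  \end{cases}
\]
So $\beta$ keeps the top of a term for as long as the colours belong to $K$,
and blocks each subterm at which they first leave $K$. It is applied to atoms
and literals argumentwise. For a ground substitution $\sigma$, let
$\sigma^\beta$ be the substitution $x \mapsto \beta(x\sigma)$.

\begin{proposition}[Properties of blocking maps]
\label{prop:maps}
Let $s$ and $t$ be ground terms.
\begin{enumerate}[(i)]
\item $\beta(t) \sim_j t$.
\item If $s \sim_{j+q} t$ then $\beta(s) = \beta(t)$.
\item If $L$ is a literal of depth at most $d$ and $L\sigma$ is a ground
instance with $\pal(L\sigma) \subseteq K$, then
$\beta(L\sigma) = L\sigma^\beta$.
\end{enumerate}
\end{proposition}
\begin{proof}
Part (i) follows by induction on $t$, because $\sim_j$ is a congruence.

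For (ii), let $h(s)$ be the largest number of terms in a chain that starts at
$s$, passes from each term to one of its arguments, and uses only colours in
$K$. Thus $h(s) = 0$ if $\chi(s) \notin K$. Since $K$ has $q$ elements,
Lemma~\ref{lem:rainbow} gives $h(s) \leq q$. It remains to show, by induction
on $i$, that $h(s) \leq i$ and $s \sim_{j+i} t$ imply $\beta(s) = \beta(t)$.
The terms $s$ and $t$ have the same label. If their colour is not in $K$, then
$\beta(s) = \rho(s) = \rho(t) = \beta(t)$. Otherwise $i \geq 1$. Each argument
$s'$ of $s$ then satisfies $h(s') \leq i-1$ and is related by $\sim_{j+i-1}$ to
the corresponding argument of $t$, and the induction hypothesis applies.

For (iii), we show $\beta(u\sigma) = u\sigma^\beta$ by induction on the terms
$u$ occurring in $L$. For a variable this is the definition of $\sigma^\beta$.
A constant is alone in its class, so $\beta$ fixes it by (i). A term
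$u = f(u_1,\ldots,u_n)$ with $n \geq 1$ occurs in $L$ at a level less than
$d$. Hence $\chi(u\sigma) \in \pal(L\sigma) \subseteq K$, and
\[
  \beta(u\sigma) = f(\beta(u_1\sigma),\ldots,\beta(u_n\sigma))
  = u\sigma^\beta
\]
by the induction hypothesis.
\end{proof}

Part (ii) says that $\beta$ sees only a bounded part of a term. Part (iii)
says that it nevertheless preserves instances \emph{exactly}, repeated
variables included, on all literals whose palette lies in $K$. Every palette
lies in one of the $m$ possible sets $K$.

\section{Soundness of Coloured Tree Blocking}
\label{sec:soundness}

We decide the ground atoms in $m$ rounds, one for each set of $q$ colours.

\begin{proposition}[One round]
\label{prop:round}
Let $N$ be a $\Pi$-saturated set whose $\Pi$-literals have depth at most $d$.
Let $K$ be a set of $q$ colours, let $j \geq q$, and let $\Gamma$ be
admissible and $\sim_j$-invariant. Then there is an admissible,
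$\sim_{j+q}$-invariant set $\Gamma' \supseteq \Gamma$ that decides every
ground atom whose palette is included in $K$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:extension} there is a Herbrand model $I \supseteq \Gamma$ of
$N$. It need not be invariant. Let $\beta$ be the blocking map for $K$ and
$j$, and define
\[
  \Gamma' = \Gamma \cup
  \{ L \mid \text{$L$ is ground, $\pal(L) \subseteq K$ and $\beta(L) \in I$} \}.
\]

If $L \in \Gamma$, then $\beta(L) \in \Gamma$ by
Proposition~\ref{prop:maps}(i) and invariance. Hence $\beta$ maps all of
$\Gamma'$ into $I$. As $\beta$ commutes with complementation and $I$ is
consistent, $\Gamma'$ is consistent. As $I$ decides all ground atoms,
$\Gamma'$ decides those whose palette is included in $K$.

Literals related by $\sim_{j+q}$ have the same palette, because $d \leq q$,
and they have the same image under $\beta$ by Proposition~\ref{prop:maps}(ii).
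They are also related by $\sim_j$. Therefore $\Gamma'$ is
$\sim_{j+q}$-invariant.

It remains to show that $\Gamma'$ falsifies no ground instance $C\sigma$ of a
clause $C \in N$. Suppose it does. We show that $I$ then falsifies
$C\sigma^\beta$. Let $L$ be the complement of a literal of $C$, so that
$L\sigma \in \Gamma'$. There are two cases.

First suppose $L\sigma \in \Gamma$. By Proposition~\ref{prop:maps}(i) we have
$x\sigma^\beta \sim_j x\sigma$ for each variable $x$ of $C$. Since $\sim_j$ is
a congruence, $L\sigma^\beta \sim_j L\sigma$. By invariance,
$L\sigma^\beta \in \Gamma \subseteq I$.

Now suppose $L\sigma \notin \Gamma$. Then $\pal(L\sigma) \subseteq K$ and
$\beta(L\sigma) \in I$. Since $\Gamma'$ is consistent, $\Gamma$ does not decide
the atom of $L\sigma$. So $L$ is a $\Pi$-literal and has depth at most $d$. By
Proposition~\ref{prop:maps}(iii), $L\sigma^\beta = \beta(L\sigma) \in I$.

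In both cases $L\sigma^\beta \in I$. Thus $I$ falsifies $C\sigma^\beta$,
although it is a model of $N$.
\end{proof}

The length of $C$ played no part in this proof, since one substitution
$\sigma^\beta$ serves all its literals. This is why $N$ may be infinite.

\begin{proposition}[Invariant extension]
\label{prop:invariant}
Let $N$ be as in Proposition~\ref{prop:round} and let $j \geq q$. Every
admissible, $\sim_j$-invariant set is contained in a $\sim_{j+qm}$-invariant
Herbrand model of $N$.
\end{proposition}
\begin{proof}
Apply Proposition~\ref{prop:round} to the $m$ sets of $q$ colours in turn. The
resulting admissible set decides every ground atom, and so it is a Herbrand
model of~$N$.
\end{proof}

We can now state the main result.

\begin{theorem}[Finite model theorem]
\label{thm:main}
Let $N$ be a set of equality-free clauses over the finite signature $\Sigma$.
\begin{enumerate}[(i)]
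\item Suppose $N$ is saturated, does not contain the empty clause, and consists
of clauses of depth at most $d$. Then $N$ has a finite model. Its domain
$\calT/{\sim_\ell}$ and the interpretation of the function symbols depend only
on $\Sigma$ and $d$.
\item More generally, suppose $N$ is $\Pi$-saturated and its $\Pi$-literals
have depth at most $d$. Let $J$ be a finite model of those clauses of $N$ that
have no $\Pi$-literal. Then $N$ has a $\sim_\ell$-invariant Herbrand model
that agrees with $J$ on all ground atoms other than $\Pi$-atoms. In
particular, $N$ has a finite model.
\end{enumerate}
\end{theorem}
\begin{proof}
For (ii), let $\Gamma$ consist of the ground literals that are not
$\Pi$-literals and are true in $J$. It is $\sim_q$-invariant, because labels
record values in $J$. A ground instance falsified by $\Gamma$ would have no
$\Pi$-literal and would be false in $J$. Hence $\Gamma$ is admissible. Apply
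Proposition~\ref{prop:invariant} with $j = q$, and then
Lemma~\ref{lem:congruence}.

For (i), take $\Pi = \Sigma_P$ and let $J$ have one element. The only clause
without $\Pi$-literals is the empty clause, which is not in $N$.
\end{proof}

For fixed $\Sigma$, the number $q$ is exponential in $d$, and
$m \leq a^{q(q+1)}$ and $\ell$ are at most doubly exponential. By
Lemma~\ref{lem:congruence}, the size of the model in (i) is at most quadruply
exponential in $d$.

\begin{corollary}
\label{cor:infinity}
An equality-free axiom of infinity is not depth-bounded. In particular,
unrefined resolution does not terminate on it.
\end{corollary}
\begin{proof}
A saturated set equivalent to a satisfiable set does not contain the empty
clause, so Theorem~\ref{thm:main}(i) would give a finite model.
\end{proof}

Part (ii) of the theorem covers procedures that eliminate predicate symbols
one after another.

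\begin{corollary}[Predicate precedences]
\label{cor:precedence}
Fix a total order on $\Sigma_P$. Let $N$ be an equality-free clause set of
bounded depth without the empty clause. Suppose the saturation condition holds
whenever the predicate symbol resolved upon is the greatest one in both
premises. Then $N$ has a finite model.
\end{corollary}
\begin{proof}
Let $P_1 < \cdots < P_n$ be the predicate symbols, and let $N_i$ be the set of
clauses in $N$ that use only $P_1,\ldots,P_i$. Then $N_0$ is empty and
$N_n = N$. A clause of $N$ that subsumes a resolvent of two clauses of $N_i$
is itself in $N_i$. So $N_i$ is $\{P_i\}$-saturated, and its clauses without
$P_i$ form $N_{i-1}$. By Theorem~\ref{thm:main}(ii) and induction, each $N_i$
has a finite model.
\end{proof}

\begin{corollary}[Predicate elimination in the finite]
\label{cor:elimination}
Let $N$ be equality-free and $\Pi$-saturated, with $\Pi$-literals of bounded
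depth, and let $N_0$ consist of its clauses without $\Pi$-literals. An
equality-free sentence without symbols from $\Pi$ holds in all finite models
of $N$ if and only if it holds in all finite models of $N_0$.
\end{corollary}
\begin{proof}
One direction follows from $N_0 \subseteq N$. For the other, let $J$ be a
finite model of $N_0$, and add a new constant for each of its elements. The
set $N$ remains $\Pi$-saturated, as one sees by replacing the new constants in
an instance by new variables. Theorem~\ref{thm:main}(ii) gives a finite model
of $N$ with domain $\calT/{\sim_\ell}$. Evaluation in $J$ maps this domain onto
$|J|$, commutes with the function symbols, and preserves truth and falsity of
atoms other than $\Pi$-atoms. By induction on formulae, the two
interpretations satisfy the same equality-free sentences without symbols from
$\Pi$.
\end{proof}

\section{Decidability of Depth-Bounded Classes}
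\label{sec:decidability}

Since the domain in Theorem~\ref{thm:main}(i) does not depend on the clauses,
blocking can be carried out in advance by a transformation of the input.

Let $J$ have one element. Starting from the empty set $R$, repeatedly add a
term $f(r_1,\ldots,r_n)$, with $n \geq 0$ and all $r_i \in R$, that is not
related by $\sim_\ell$ to a member of~$R$. By Lemma~\ref{lem:congruence} this
stops, and by induction on terms $R$ then meets every class exactly once.
Write $t\nf$ for the member of $R$ in the class of $t$. The \emph{coloured tree
blocking transformation} $\ctb_d(M)$ of a clause set $M$ is constructed as
follows, where $\dom$ is a new unary predicate symbol.
\begin{description}
\item[(0) Initialization.] Start with the clauses of $M$.
\item[(1) Range-restriction.] To the body of each clause add $\dom(x)$ for
every variable $x$ of the clause.
\item[(2) Domain.] Add $\dom(r) \gets \top$ for every $r \in R$.
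\item[(3) Blocking equations.] Add $t \approx t\nf \gets \top$ for every term
$t = f(r_1,\ldots,r_n)$ outside $R$ whose arguments are in $R$.
\end{description}
The blocking transformations of \citet{BS16} add case distinctions of the form
$s \approx t \lor s \not\approx t$. Here all equations are unit clauses.
Applied bottom-up from left to right, they rewrite each ground term $t$ to
$t\nf$.

We use BUMG with the equations built in as rewrite rules. A \emph{branch} is a
set of ground atoms with arguments in $R$, and initially there is one empty
branch. A step chooses a branch, a non-equational clause $\calH \gets \calB$
and a substitution $\sigma$ into $R$ such that all atoms of
$(\calB\sigma)\nf$ and no atom of $(\calH\sigma)\nf$ are on the branch. It
replaces the branch by its extensions with one atom of $(\calH\sigma)\nf$
each. If the head is empty, the branch is removed. A derivation is
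\emph{finished} when no step is possible.

\begin{theorem}
\label{thm:bumg}
Let $M$ be a finite equality-free clause set.
\begin{enumerate}[(i)]
\item Every derivation from $\ctb_d(M)$ is finite, and every branch remaining
in a finished derivation defines a model of $M$ with domain $R$.
\item If $M$ is satisfiable and has saturation depth at most $d$, then a branch
remains in every finished derivation.
\end{enumerate}
Thus BUMG on $\ctb_d(M)$, with any order of steps, decides satisfiability for
the equality-free clause sets of saturation depth at most $d$.
\end{theorem}
\begin{proof}
Each step replaces a branch by finitely many strictly larger ones, and there
are only finitely many atoms with arguments in $R$. So derivations are finite.
Interpret $f$ on $R$ by $(r_1,\ldots,r_n) \mapsto f(r_1,\ldots,r_n)\nf$. A
branch to which no step applies contains $\dom(r)$ for all $r \in R$ and
satisfies all clauses from Step~(1). It is therefore a model of $M$. This
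proves (i).

For (ii), Theorem~\ref{thm:main}(i) gives a model of $M$ with domain $R$ and
this interpretation of the function symbols. Let $\dom$ be true everywhere.
The initial branch is true in this model, and a step applied to a true branch
produces at least one true branch.
\end{proof}

It is not necessary to know $d$, or to construct the very large set $R$.

\begin{corollary}
\label{cor:decide}
Every sound procedure that is complete both for refutation and for finite
satisfiability decides satisfiability for depth-bounded equality-free clause
sets.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}(i), such a set is unsatisfiable or has a finite
model.
\end{proof}

Interleaving resolution with an enumeration of finite interpretations is such
a procedure. So is the tableau method of \citet{BT98} with a fair search
through the branches, and \citet[Section~6.3]{BS16} state the corresponding
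property for unrestricted domain blocking. The corollary makes no claim that
depth-boundedness itself can be recognized.

The Bernays-Sch\"onfinkel class is the case $d = 0$. There equality may be
allowed, because the equality axioms also have depth $0$ when all function
symbols are constants.

\section{Closeness to Herbrand Semantics}
\label{sec:herbrand}

A finite model helps in debugging a specification only if it does not identify
too many terms or assert too many facts. The freedom in
Proposition~\ref{prop:invariant} gives control over both.

\begin{proposition}[Approximation of Herbrand models]
\label{prop:approximation}
Let $N$ be a saturated equality-free set of bounded depth, let $I$ be a
Herbrand model of $N$, and let $n \geq 0$. Then $N$ has a finite model in which
the ground terms of depth at most $n$ denote distinct elements and the ground
atoms of depth at most $n$ have the same truth values as in $I$.
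\end{proposition}
\begin{proof}
Take $\Pi = \Sigma_P$ and $j = \max(q,n+1)$. By Lemma~\ref{lem:congruence}, a
term of depth at most $n$ is alone in its class under $\sim_j$, and hence
under $\sim_{j+qm}$. The literals of depth at most $n$ in $I$ thus form an
admissible, $\sim_j$-invariant set. Apply Proposition~\ref{prop:invariant}.
\end{proof}

For Horn clauses we can also control statements about terms of arbitrary
depth. A \emph{query} is an existentially closed conjunction of atoms and of
equations between terms. Equations are interpreted by identity.

\begin{theorem}[Agreement on queries]
\label{thm:queries}
Let $N$ be a saturated set of equality-free Horn clauses of bounded depth,
without the empty clause. For every finite set of queries there is a finite
model of $N$ that satisfies exactly those among them that hold in the least
Herbrand model of $N$.
\end{theorem}
\begin{proof}
A query that holds in the least Herbrand model holds in every model, so only
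the false queries need attention. Treat $\approx$ as an ordinary predicate
symbol and add $x \approx x \gets \top$ to $N$. The set remains saturated, and
its least Herbrand model $I$ interprets $\approx$ by identity.

By a \emph{rule} we mean a definite clause of $N$ or a \emph{trivial} clause
$P(x_1,\ldots,x_n) \gets P(x_1,\ldots,x_n)$. Consider a false query with atoms
$A_1,\ldots,A_k$. An \emph{unfolding} of it is a clause
\[
  \bot \gets (\calB_1 \land \cdots \land \calB_k)\theta,
\]
where the $H_i \gets \calB_i$ are rules, renamed apart, and $\theta$ is a most
general simultaneous unifier of the pairs $(A_i,H_i)$. Up to renaming there
are only finitely many choices for the heads $H_i$, so the unfoldings have
bounded depth. They are true in $I$, since the query is false there. Let $N'$
consist of $N$ and all unfoldings of the false queries. Then $N'$ has bounded
depth and does not contain the empty clause.

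We show that $N'$ is saturated. Unfoldings are negative, so the only new
inferences are between an instance $A \gets \calB$ of a definite clause of $N$
and an instance of an unfolding. The latter instances are exactly the clauses
$\bot \gets \calB_1 \land \cdots \land \calB_k$ such that, for some $\sigma$,
each $A_i\sigma \gets \calB_i$ is an instance of a rule. The resolvent upon $A$
is $\bot \gets \calB'_1 \land \cdots \land \calB'_k$, where $\calB'_i$ results
from $\calB_i$ by replacing $A$, if it occurs, with $\calB$.

Each clause $A_i\sigma \gets \calB'_i$ is a tautology or is subsumed by a
clause of $N$. This is clear if $A$ does not occur in $\calB_i$. If it occurs
and the rule is trivial, the clause is $A \gets \calB$. In the remaining case
it follows from the saturation of $N$. If one of these $k$ clauses is subsumed
by a negative clause of $N$, then so is the resolvent. Otherwise each
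$\calB'_i$ includes the body of an instance of a rule with head $A_i\sigma$,
and the resolvent is subsumed by an unfolding.

By Theorem~\ref{thm:main}(i), $N'$ has a finite model. The unfolding that uses
only trivial rules is the negation of the query, so each false query is false
in this model. Since $\approx$ is reflexive there, the query stays false when
$\approx$ is reinterpreted as identity.
\end{proof}

The proof also supplies further depth-bounded sets. One may take a satisfiable
Horn set as in (b) of Section~\ref{sec:saturated}, which can be recursive, and
add any finite set of negative clauses consistent with it.

\section{Limits of the Theorem}
\label{sec:limits}

\subsection{Refinements of Resolution}

The following set $M_\infty$ is a variant of a well-known example,
see~\citet[p.~55]{CLP04} and~\citet{TVW19}. It has been arranged so that only
the subterm relation is needed to orient the second clause.
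\begin{align}
  P(h(c,f(x),z)) &\gets \top \label{eq:start}\\
  P(h(f(x),f(y),h(x,y,z))) &\gets P(h(x,y,z)) \label{eq:step}\\
  \bot &\gets P(h(x,x,z)) \label{eq:goal}
\end{align}
Let $\overline{M}_\infty$ be the result of complementing all its literals.

\begin{proposition}
\label{prop:refinements}
The sets $M_\infty$ and $\overline{M}_\infty$ are axioms of infinity. Up to
renaming of variables:
\begin{enumerate}[(i)]
\item $M_\infty$ is closed under ordered resolution without selection, for
every atom ordering in which $P(s) \prec P(t)$ whenever $s$ is a proper
subterm of $t$.
\item $M_\infty$ is closed under resolution with one negative premise.
\item $\overline{M}_\infty$ is closed under hyperresolution, and under
resolution in which a negative literal is selected whenever there is one.
\end{enumerate}
\end{proposition}
\begin{proof}
The atoms $P(h(f^n(c),f^{n+1}(s),t))$, for $n \geq 0$ and $s,t \in \calT$, are
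the true atoms of a Herbrand model of $M_\infty$. In a finite interpretation,
$f^n(c)$ and $f^{n+k}(c)$ have the same value for some $n \geq 0$ and
$k \geq 1$. Clause~\eqref{eq:start} and $n$ uses of~\eqref{eq:step} give
$P(h(f^n(c),f^{n+k}(c),t))$ for some $t$, which contradicts~\eqref{eq:goal}.
Complementing $P$ gives the same conclusions for $\overline{M}_\infty$.

In (i) and (ii) the body of~\eqref{eq:step} cannot be resolved upon. The atoms
of \eqref{eq:start} and~\eqref{eq:goal} are not unifiable. Resolving the head
of~\eqref{eq:step} with~\eqref{eq:goal} identifies $x$ and $y$ and
returns~\eqref{eq:goal}. Part (iii) is the same computation with the signs
exchanged.
\end{proof}

All clauses derivable from $M_\infty$ by unrefined resolution have at most two
literals. So a bound on clause length cannot replace the bound on depth in
Theorem~\ref{thm:main}. For hyperresolution there is not even an algorithm
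that tells which saturations have finite models.

\begin{proposition}
Finite satisfiability is undecidable for finite equality-free clause sets that
are closed under hyperresolution, up to renaming, and do not contain the empty
clause.
\end{proposition}
\begin{proof}
Let $M$ be an equality-free clause set sharing no symbols with $M_\infty$, and
let $G$ be a new nullary predicate symbol. Add $G$ to the body of every clause
of $M$. Join to the result the set $\overline{M}_\infty$, with its negative
clause replaced by $G \gets P(h(c,f(x),z))$. The only positive clause is
$P(h(x,x,z)) \gets \top$, and it is also the only hyperresolvent. Since
$\overline{M}_\infty$ has no finite model, every finite model of the new set
satisfies $G$, and hence $M$. Conversely, a finite model of $M$ becomes a model
of the new set when $G$ and $P$ are made true everywhere. Finite
satisfiability of $M$ is undecidable~\citep{Trakhtenbrot50}.
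\end{proof}

\subsection{Size of the Models}

The domain $\calT/{\sim_\ell}$ is very large, but all except one of the four
exponentials are unavoidable. The counting argument at the end of the next
proof is due to \citet{Erdos63}.

\begin{proposition}
\label{prop:lower}
Let $\Sigma$ consist of a constant, a binary function symbol $f$ and a binary
predicate symbol $P$. For every $d \geq 2$ there is a satisfiable, saturated
set of unit clauses of depth at most $d$ all of whose models have at least
$2^{2^{2^{d-2}}}$ elements.
\end{proposition}
\begin{proof}
Let $r = 2^{d-1}$, and write $\langle t_1,\ldots,t_r \rangle$ for the complete
binary $f$-tree of depth $d-1$ with $t_1,\ldots,t_r$ placed at its leaves. Put
$f_1(x,y) = f(x,y)$ and $f_2(x,y) = f(y,x)$. Take $P(x,x) \gets \top$ and, for
each $w \in \{1,2\}^r$, the clause
\[
  \bot \gets P\bigl(\langle x_1,\ldots,x_r \rangle,\,
  \langle f_{w_1}(x_2,y_1),\ldots,f_{w_r}(x_{r+1},y_r) \rangle\bigr),
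\]
where $x_{r+1}$ stands for $x_1$. A unifier of the two arguments would make the
value of $x_1$ a proper subterm of itself. Hence there are no resolvents, and
the set is saturated and satisfiable.

Consider a finite model. Draw an edge from $u$ to $v$ if $u = f(v,e)$ or
$u = f(e,v)$ for some element $e$. The clauses exclude closed walks of length
$r$. Say that $u$ \emph{dominates} $v$ if there is a walk of length $r/2$ from
$u$ to $v$. This relation is asymmetric. Moreover, any set of at most
$k = 2^{r/2}$ elements is dominated by a single element, namely the value of a
complete binary $f$-tree of depth $r/2$ that has them among its leaves.

A non-empty finite set with an asymmetric relation having this property has at
least $2^k$ elements. For $k = 0$ this is trivial. For $k \geq 1$, by asymmetry
some element $v$ is dominated by at most half of the elements. These form a
non-empty set with the same property for $k-1$, since $v$ can be added to any
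set that is to be dominated. The claim follows by induction, and
$r/2 = 2^{d-2}$ gives the bound.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

We have shown that an equality-free clause set has a finite model whenever
unrefined resolution saturates it within bounded term depth without deriving
the empty clause. One finite quotient of the Herbrand universe serves all
clause sets with a given signature and depth bound. On these sets blocking
needs no backtracking, and BUMG is a decision procedure even where resolution
does not terminate. If resources are disregarded, the ability of resolution to
establish satisfiability of equality-free problems beyond the reach of finite
model generation is thus due entirely to its refinements. Already the subterm
ordering suffices to give it that ability.

The results concern termination and say nothing in favour of the efficiency of
coloured tree blocking. In practice one would use Corollary~\ref{cor:decide}
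with a model generator that tries small domains first.

Two questions are left open. The first is whether the size of the models needed
in the worst case is triply or quadruply exponential in the depth. The second
concerns equality. The congruence axioms for function symbols generally have
resolvents of unbounded depth, so adding them does not bring equality within
the scope of Theorem~\ref{thm:main}. We do not know whether an analogous
theorem holds for unordered paramodulation.

\end{document}
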